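# The Maximum Principle for Generic Control Systems with Equality State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study optimal control problems with $n$ states, $m$ controls and $k$ equality state constraints, without the rank condition in the control. The data are $C^1$ and twice continuously differentiable in the control, and the constraint function is $C^2$ and has full rank in the state. For a compact control set and a 2-normal trajectory, we prove a nontrivial maximum principle with an adjoint function of bounded variation. Now let the controls range in a ball. If $m\ge k^2$ and $n-k\le (m-k^2)(m-k^2+1)/2$, then for a generic smooth system this principle holds for every optimal process, whatever the cost and terminal constraints. If $r=m-k+1\ge1$, $n-k\ge(r^2+7r+8)/2$, and the constraint is a coordinate subspace, then each system in a nonempty open set admits a problem for which it fails. For fixed $k$, both bounds on $n$ equal $m^2/2+O(m)$.

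## 1. STATEMENT OF THE PROBLEM AND MAIN DEFINITIONS

We study the problem

$$K_0(p)+\int_{t_1}^{t_2}f_0(y,u)\,dt\to\min,\qquad \dot x=f(y,u),\qquad G(y)=0,\qquad u(t)\in U,\qquad p\in C. \tag{1}$$

Here $y=(x,t)\in\mathbb R^n\times\mathbb R$, $p=(y(t_1),y(t_2))$, $t_1<t_2$, and the controls are measurable. The following assumptions hold throughout.

- $G:\mathbb R^{n+1}\to\mathbb R^k$ is $C^2$, and $G_x$ has rank $k$ on $M=\{y:G(y)=0\}$.
- $U\subset\mathbb R^m$ is compact, and $C\subseteq M\times M$ is closed.
- $K_0,f,f_0$ are $C^1$, and $f,f_0$ have continuous second derivatives with respect to $u$.

Multipliers are row vectors, and $N_U,N_C$ are limiting normal cones. Set

$$F=(f,1),\qquad \Gamma(y,u)=G'(y)F(y,u),\qquad U(y)=\{u\in U:\Gamma(y,u)=0\}.$$

Arutyunov and Karamzin [1] proved a nondegenerate maximum principle for *regular* trajectories. Along these, the inclusion $-\nu\Gamma_u(y,u)\in N_U(u)$ with $u\in U(y)$ forces $\nu=0$.

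Regularity is not generic. For example, let $k=1$, and let $\Gamma(y,\cdot)$ have a nondegenerate interior minimum whose value changes sign across a hypersurface in $M$. Such a *fold* survives perturbations of $f$, and every trajectory that meets it is irregular.

We ask whether a generic system nevertheless obeys a maximum principle. Theorems 2 and 3 show that, for controls in a ball and adjoint functions of bounded variation, the answer changes from yes to no near $n=m^2/2$.

**Definition 1.** Let $y\in M$ and $u\in U(y)$. A *slide* at $(y,u)$ consists of a subspace $V\subseteq\mathbb R^k$ and a $C^2$ mapping $\Phi$, defined near $(u,0)$ in $\mathbb R^m\times V$, such that

$$\Phi(u',0)=u',\qquad \Phi(u',\xi)\in U,\qquad \Gamma(y',\Phi(u',\xi))-\Gamma(y',u')\in V$$

for all $(y',u',\xi)\in M\times U\times V$ near $(y,u,0)$. Put $\gamma(\xi)=\Gamma(y,\Phi(u,\xi))$. The slide *excludes* $\nu\in\mathbb R^k$ if $\nu$ is not orthogonal to $V$ and

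$$\nu\gamma''(0)[\xi,\xi]<0\qquad\text{for all nonzero }\xi\in\ker\gamma'(0).$$

The cone $\Lambda(y,u)$ consists of the vectors $\nu$ that satisfy $-\nu\Gamma_u(y,u)\in N_U(u)$ and are excluded by no slide.

Exclusion is an open condition on $(y,u,\nu)$, so $\Lambda$ has closed graph. If $k=1$ and $u\in\operatorname{int}U$, then

$$\Lambda(y,u)=\{\nu:\ \nu\Gamma_u=0,\ \nu\Gamma_{uu}\ge0\}.$$

This cone is $\{0\}$ at a saddle and a ray at a fold. It is a line only when $\Gamma_u=0$ and $\Gamma_{uu}=0$.

**Definition 2.** A point $y\in M$ is *2-normal* if there is a vector $\zeta\in\ker G'(y)$ such that

$$\nu\Gamma_y(y,u)\zeta>0\qquad\text{for all }u\in U(y),\ \ \nu\in\Lambda(y,u)\setminus\{0\}. \tag{2}$$

A trajectory is 2-normal if all its points are.

Regular trajectories are 2-normal. The term and the use of an index condition come from Arutyunov's theory of abnormal problems with finitely many constraints [2], where 2-normality is also shown to be generic.

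## 2. MAXIMUM PRINCIPLE

Let $(p^*,y^*,u^*)$ be an admissible process on $T=[t_1^*,t_2^*]$. Omitted arguments are evaluated along it. For $\psi\in\mathbb R^{n+1}$, set

$$H=\psi F-\lambda^0f_0,\qquad \bar H=H-\mu\Gamma,$$

and introduce the compact set

$$\Sigma=\{(t,u,\nu):\ t\in T,\ u\in U(t),\ \nu\in\Lambda(y^*(t),u),\ |\nu|=1\}.$$

**Definition 3.** The process *satisfies the maximum principle* if there exist a number $\lambda^0\ge0$, a function $\psi$ of bounded variation, a function $\mu\in L_1(T,\mathbb R^k)$, and a finite nonnegative Borel measure $\eta$ on $\Sigma$ such that

$$\lambda^0>0\quad\text{or}\quad\psi(t)\notin\operatorname{im}G'(t)^*\ \text{ for some }t\in T, \tag{3}$$

$$\psi(t)=\psi(t_1^*)-\int_{t_1^*}^t\bar H_y\,d\tau+\int_{\{\tau\le t\}}\nu\,\Gamma_y(y^*(\tau),u)\,d\eta(\tau,u,\nu),\qquad t\in(t_1^*,t_2^*], \tag{4}$$

$$(\psi(t_1^*),-\psi(t_2^*))\in\lambda^0K_0'(p^*)+N_C(p^*), \tag{5}$$

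$$\max_{u\in U(t)}H(u,t)=H(t)=0\quad\text{for a.a. }t, \tag{6}$$

$$\bar H_u(t)\in\operatorname{conv}N_U(u^*(t))\quad\text{for a.a. }t. \tag{7}$$

The last component of $\psi$ is $-h$ in the notation of [1]. Condition (3) rules out the multipliers $\psi=aG'$, $\mu=a$, which exist for every admissible process. It also rules out multipliers consisting only of atoms of $\eta$ that cancel each other.

**Theorem 1.** *An optimal process of problem* (1) *with a 2-normal trajectory satisfies the maximum principle. Moreover:*

(a) *if $\Sigma$ has no points with $t=t_1^*$ or $t=t_2^*$, then "for some $t$" in* (3) *can be replaced by "on some interval";*

(b) *if $\Sigma$ is empty, then $\mu$ is bounded and "for some $t$" can be replaced by "for all $t$".*

**Remark 1.** The measure $\eta$ is needed. Let $U$ be the unit disk and $T=[-1/2,1/2]$. Minimize $b(-1/2)$ subject to

$$\dot z=|u|^2-b-t^2,\qquad \dot b=0,\qquad z=0,$$

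with both end values of $b$ free. The process $b=0$, $u=(t,0)$ is optimal and 2-normal. By (7), $\mu=\psi_z$, so $\psi_b$ can change only by a jump at $t=0$. By (5), it goes from $\lambda^0$ to $0$. Thus $\eta=0$ would violate (3).

**Remark 2.** A mixed constraint $R(y,u)=0$ takes the form (1) if we put $\dot z=R$, $z=0$. Inequalities $R^j\le0$, including pure state constraints, are covered by means of slack controls: $R^j+(u_0^j)^2=0$. Slides along $u_0^j$, with $V$ a coordinate axis, then give the usual signs $\nu^j\ge0$.

**Proof of Theorem 1.** *Step 1: an auxiliary system.* Near $M$, put $G^+=G'^*(G'G'^*)^{-1}$, and let $\Pi=I-G^+G'$ be the orthogonal projection onto $\ker G'$. Set

$$\tilde F=\Pi F=F-G^+\Gamma,\qquad \tilde H=\psi\tilde F-\lambda^0f_0.$$

Then $M$ is invariant under $\tilde F(\cdot,u)$ for every $u$.

We use the $v$-change of time of Dubovitskii and Milyutin (see [3]). Choose a dense sequence $(\tau_j,u^{(j)})$ in $\{(t,u):t_1^*<t<t_2^*,\ u\in U(t)\}$, and fix $i$. For each $j\le i$, insert into $T$ at $\tau_j$ an interval $I_j$ of length $i^{-2}$. This gives an interval $S=[0,L]$ and a monotone mapping $\theta:S\to T$ that collapses $I_j$ to $\tau_j$ and has derivative $1$ elsewhere.

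On $S$ consider controls $\omega=(u,v,\sigma)$ with values in $\Omega=U\times[0,2]\times\{0,1\}$. The value $\sigma=0$ switches off both the motion and the constraint. For $z=(p,\omega)$ with $p=(y_1,y_2)\in C$, put

$$\dot y=\sigma v\tilde F(y,u),\qquad y(0)=y_1,\qquad J(z)=K_0(p)+\int_S\sigma vf_0(y,u)\,ds. \tag{8}$$

Let $\bar z=(p^*,\bar\omega)$, where $\bar\omega=(u^{(j)},0,1)$ on $I_j$ and $\bar\omega=(u^*\circ\theta,1,1)$ elsewhere. Its trajectory is $y^*\circ\theta$.

Let $Z$ be the set of all such $z$ in a small closed ball about $\bar z$ in $\mathbb R^{2n+2}\times L_2(S)$. The radius can be taken independent of $i$. On $Z$, the trajectory lies in a fixed compact subset of $M$ and is Lipschitz in $z$ in the uniform norm, with a constant independent of $i$.

If $y(L)=y_2$ and $\sigma\Gamma(y,u)=0$ a.e., then $\dot t=\sigma v\ge0$. Returning to the time $t$ gives an admissible process of (1) with cost $J(z)$. Hence $J(z)\ge J(\bar z)$ for such $z$.

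*Step 2: approximate multipliers.* Apply Lemma 2 of the Appendix with $\delta=\delta_i\le i^{-3}/3$. It gives $z_i\in Z$ with $\|z_i-\bar z\|\le i^{-3}$ and trajectory $y_i$, a number $\lambda_i^0\ge0$, an absolutely continuous function $\psi_i$, a function $P_i\in C^2(\mathbb R^k)$ vanishing near $0$, a number $0<\delta_i'\le3\delta_i$, and a measurable $w_i:S\to\operatorname{conv}\Omega$. With $\mu_i=P_i'(\sigma_i\Gamma(y_i,u_i))$, they satisfy

$$\dot\psi_i=-\sigma_iv_i\tilde H_y+\mu_i\Gamma_y, \tag{9}$$

$$\omega_i(s)\ \text{ maximizes }\ \sigma v\tilde H(y_i,u,\psi_i,\lambda^0_i)-P_i(\sigma\Gamma(y_i,u))-\delta_i'|\omega-w_i(s)|^2\ \text{ on }\Omega\ \text{ for a.a. }s, \tag{10}$$

$$(\psi_i(0),-\psi_i(L))\in\lambda_i^0K_0'(p_i)+N_C(p_i)+O(\delta_i), \tag{11}$$

$$\lambda_i^0+|\psi_i(L)|+\|\mu_i\|_{L_1}=1+O(\delta_i),\qquad |\sigma_i\Gamma(y_i,u_i)|\le\delta_i\ \text{ a.e.} \tag{12}$$

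In addition, $\psi_i(L)$ is a multiple of $y_i(L)-y_{2,i}$.

Below, $c$ denotes constants independent of $i$. By Gronwall's inequality, $|\psi_i|\le c$ and $|\dot\psi_i|\le c(1+|\mu_i|)$.

Put $m_i(s)=|\psi_i(s)\Pi(y_i(s))|+\lambda_i^0+\delta_i$. If $\mu_i(s)\ne0$, then $\sigma_i(s)=1$, and by (10) the point $u_i(s)$ maximizes over $U$ a function $\varphi-P_i(\Gamma(y_i(s),\cdot))$ with $\|\varphi\|_{C^2}\le c\,m_i(s)$. Divide this function by $|\mu_i(s)|$ and argue by contradiction using Lemma 1 of the Appendix. We find that for each open set $O\supseteq\Sigma$ there is a number $A$ such that, for large $i$ and a.a. $s$,

$$|\mu_i(s)|>A\,m_i(s)\quad\Longrightarrow\quad\bigl(\theta(s),u_i(s),\mu_i(s)/|\mu_i(s)|\bigr)\in O. \tag{13}$$

*Step 3: passage to the limit.* Identify $S\setminus\bigcup I_j$ with $T$ by means of $\theta$. We pass to subsequences freely, so that $\lambda_i^0\to\lambda^0$ and $\omega_i\to(u^*,1,1)$ a.e. on $T$.

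By the truncation form of the biting lemma [4], there are numbers $R_i\to\infty$ such that the functions $\mu_i1_{\{|\mu_i|\le R_i\}}$ are uniformly integrable on $T$. Decreasing $R_i$ preserves this, so we assume $R_i\le\sqrt i$. These functions converge weakly in $L_1(T)$ to some $\tilde\mu$, and their $L_1$ norms on $\bigcup I_j$ tend to zero.

Let $\eta_i$ be the image of the measure $|\mu_i|1_{\{|\mu_i|>R_i\}}\,ds$ under the mapping $s\mapsto(\theta(s),u_i,\mu_i/|\mu_i|)$. Then $\eta_i\to\eta$ weakly\*, and (13) shows that $\eta$ is supported in $\Sigma$.

The images of $(1+|\mu_i|)\,ds$ under $\theta$ also converge weakly\*. Let $T_0$ be the set of interior points of $T$ that are not atoms of the limit. By Helly's theorem, there is a function $\psi$ such that $\psi_i(s_i)\to\psi(t)$ whenever $\theta(s_i)\to t\in T_0$. Put $\psi(t_1^*)=\lim\psi_i(0)$ and $\psi(t_2^*)=\lim\psi_i(L)$.

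Integrate (9) and pass to the limit. This gives (4), with $\tilde H_y-\tilde\mu\Gamma_y$ in place of $\bar H_y$, for $t\in T_0\cup\{t_2^*\}$. At the remaining countably many points we define $\psi$ by this formula. Set $\mu=\tilde\mu+\psi G^+$. Since $\Gamma=0$ along the process,

$$\tilde H_y-\tilde\mu\Gamma_y=\bar H_y,\qquad \tilde H_u-\tilde\mu\Gamma_u=\bar H_u.$$

Thus (4) holds, and (5) follows from (11).

For a.a. $t$, eventually $\sigma_i(t)=1$ and $0<v_i(t)<2$. Stationarity of (10) in $v$ then gives $H(t)=0$.

Now take $t\in T_0$ and $u\in U(t)$. Choose $j_i\le i$ with $(\tau_{j_i},u^{(j_i)})\to(t,u)$. The mean of $|\omega_i-\bar\omega|^2$ over $I_{j_i}$ is at most $i^{-4}$. Hence there is a point $s_i\in I_{j_i}$ at which (10) holds, $\sigma_i=1$, $v_i<2$, and $|u_i-u^{(j_i)}|\le 1/i$. Increasing $v$ in (10) gives $\tilde H\le c\delta_i$ at $s_i$. In the limit $H(u,t)\le0$, which proves (6).

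On the set $\{\sigma_i=1,\ |\mu_i|\le R_i\}$, condition (10) gives vectors

$$n_i=v_i\tilde H_u-\mu_i\Gamma_u+O(\delta_i)\in N_U(u_i).$$

Put $n_i=0$ elsewhere. Then $n_i\to\bar H_u$ weakly in $L_1(T)$. Since $N_U$ has closed graph, the Young measure generated by $n_i$ is carried by $N_U(u^*(t))$. Its barycenter is $\bar H_u(t)$, which proves (7).

*Step 4: nontriviality.* By (2), compactness and a partition of unity, there is a Lipschitz function $\zeta(t)\in\ker G'(t)$ with $\nu\Gamma_y(y^*(t),u)\zeta(t)>2$ on $\Sigma$. Let $O$ be the open set defined by this inequality. Then (13) gives, for large $i$,

$$\mu_i\Gamma_y(y_i,u_i)\,\zeta(\theta(s))\ge|\mu_i|-c\,m_i(s)\qquad\text{a.e. on }S. \tag{14}$$

Suppose that (3) fails, that is, $\lambda^0=0$ and $\psi\Pi\equiv0$. Then $\int m_i\,ds\to0$. Differentiate $\psi_i\,\zeta(\theta)$ using (9). We see that the integral of the left side of (14) tends to

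$$\psi\zeta\,\Big|_{t_1^*}^{t_2^*}-\int_T\psi(\dot\zeta-\tilde F_y\zeta)\,dt.$$

Differentiating the identities $G'\zeta=0$ and $G'\tilde F=0$ shows that $\dot\zeta-\tilde F_y\zeta\in\ker G'$. So this limit is zero, and $\|\mu_i\|_{L_1}\to0$.

Next, $\psi_i(L)$ is parallel to a chord of $M$ whose endpoints tend to $y^*(t_2^*)$. Hence $\psi(t_2^*)=\psi(t_2^*)\Pi=0$. All three terms in (12) thus tend to zero, a contradiction. This proves (3).

In case (a), $\psi$ is continuous at both ends of $T$ and right continuous inside, which gives the assertion.

In case (b), take $O=\varnothing$ in (13). It gives $|\tilde\mu|\le A(|\psi\Pi|+\lambda^0)$, so $\mu$ is bounded. If $\lambda^0=0$, then $(\psi\zeta)^{\textstyle\cdot}=\tilde\mu\Gamma_y\zeta$ for every solution of $\dot\zeta=\tilde F_y\zeta$ tangent to $M$. By Gronwall's inequality, $\psi\Pi$ vanishes either everywhere or nowhere. The theorem is proved.

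Case (b) recovers the conclusion of [1, Theorem 1], under our additional smoothness in $u$.

Adjoint functions of bounded variation for irregular mixed *inequalities* go back to Dubovitskii and Milyutin [5, 6]. That theory requires the equality constraints to have full rank in $u$. Degeneration for one irregular inequality is studied in [7].

For equalities, the rank condition has been replaced by first-order qualification or calmness conditions [8, 9] and by regularity near the optimal control [10]. These results give an absolutely continuous adjoint function, so they do not cover Remark 1. Principles without the maximum condition are known under closed range [11] and asymptotic [12] conditions. I know of no earlier genericity theorem for problem (1).

## 3. THE CASE OF A GENERIC SYSTEM

In this section and the next, $U$ is the closed unit ball and $f,G\in C^\infty$. The space of mappings $f$ carries the topology of uniform convergence of all derivatives on compact sets. Fix a smooth matrix function $E(y)$ with $G_xE=I$ on $M$.

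**Theorem 2.** *Let $m\ge k^2$ and $d=\frac12(m-k^2)(m-k^2+1)$.*

(a) *Take any $f$. For almost every polynomial mapping $q:\mathbb R^m\to\mathbb R^k$ of degree at most $n+1$, the points that are not 2-normal for the system $f+Eq(u)$ form a set of Hausdorff codimension at least $d+2$ in $M$. If $n-k\le d$, this set is empty.*

(b) *If $n-k\le d$, then there is a residual set of mappings $f$ for which every optimal process of problem* (1) *satisfies the maximum principle, for all $K_0,f_0,C$ allowed in Section* 1.

**Proof.** Let $\Lambda_0\supseteq\Lambda$ be the cone obtained by using only slides with $V=\mathbb R^k$. Call $y$ *exceptional* if (2) cannot be satisfied with $\Lambda_0$ in place of $\Lambda$. We prove (a) for the exceptional set. Put $N=\dim M=n+1-k$. On $M\times U$, the perturbation replaces $\Gamma$ by $\Gamma+q(u)$.

Let $W$ be the stratum of $U$ containing $u$, that is, the open ball or the sphere. If $\nu\in\Lambda_0(y,u)$, then $u$ is a critical point of $\nu\Gamma(y,\cdot)|_W$. The Hessian $Q_\nu$ at this point has at most $k-1$ negative squares. Otherwise, translations along a negative $k$-dimensional subspace, in a chart that straightens $U$, would form a slide excluding $\nu$.

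Let $y$ be exceptional. By separation, zero belongs to the convex hull of the compact set

$$\{\nu\Gamma_y(y,u)|_{T_yM}:\ u\in U(y),\ \nu\in\Lambda_0(y,u),\ |\nu|=1\}.$$

Apply Carathéodory's theorem and group the terms with the same $u$. We obtain distinct points $u_1,\dots,u_l\in U(y)$, $l\le N+1$, with

$$\sum_j\nu_j\Gamma_y(y,u_j)|_{T_yM}=0,$$

where each $\nu_j$ is a nonempty sum of nonzero elements of $\Lambda_0(y,u_j)$.

Suppose first that some $\nu_j\ne0$. Then zero is a critical value of the mapping

$$(y,u_1,\dots,u_l)\mapsto(\Gamma(y,u_1),\dots,\Gamma(y,u_l)),$$

where $y$ ranges over $M$ and the $u_j$ range over distinct points of their strata. The polynomials $q$ take arbitrary values at $l\le n+1$ distinct points. By the parametric transversality theorem [13], this case does not occur for almost all $q$.

Otherwise $\nu_1=0$. Put $u=u_1$. Carathéodory's theorem in $\mathbb R^k$ gives at most $k+1$ nonzero elements of $\Lambda_0(y,u)$ with zero sum. Let $\nu$ be one of them.

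Since $N_U(u)$ is $\{0\}$ or a ray, we have $\nu\Gamma_u=0$. The form $Q_\nu$ is minus the sum of the other Hessians, so it has at most $k(k-1)$ positive squares. Therefore, after normalizing $\nu$,

$$\Gamma=0,\qquad \nu\Gamma_u=0,\qquad \operatorname{rank}\bigl(\nu\Gamma_{uu}|_{T_uW}\bigr)\le k^2-1,\qquad |\nu|=1. \tag{15}$$

Let $m'=\dim W$. The triples $(y,u,\nu)$ form a manifold of dimension $N+m'+k-1$. Stratified by rank, conditions (15) have codimension at least $k+m+\binom{m'-k^2+2}{2}$. The 2-jet of $q$ at a point is arbitrary, so parametric transversality applies again. For almost all $q$, the solutions of (15) lie in finitely many manifolds of dimension at most

$$N-1-(m-m')-\binom{m'-k^2+2}{2}\le N-2-d,$$

both for $m'=m$ and for $m'=m-1$. The right side is negative when $n-k\le d$. This proves (a).

Slides with $V=\mathbb R^k$ do not depend on $f$, so the graph of $\Lambda_0$ is closed jointly in $(f,y,u,\nu)$. Hence the mappings $f$ without exceptional points in a given compact subset of $M$ form an open set. By the above, this set is dense when $n-k\le d$. Exhaust $M$ by compact sets and apply Theorem 1 to obtain (b). The theorem is proved.

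## 4. THE CASE OF LARGE STATE DIMENSION

The quadratic bound in Theorem 2 is not caused by the method of proof.

**Theorem 3.** *Let $G=(x^1,\dots,x^k)$, $r=m-k+1\ge1$, and*

$$n-k\ge\tfrac12(r^2+7r+8).$$

*Then there is a nonempty open set of mappings $f$ with the following property. For each of them, one can choose $C$, $K_0=0$, and a function $f_0(t,u)$, quadratic in $u$ and $C^1$ in $t$, such that problem* (1) *has an optimal process that does not satisfy the maximum principle. This remains true if $\Lambda$ is enlarged to $\{\nu:-\nu\Gamma_u\in N_U(u)\}$.*

**Proof.** First let $k=1$, so that $r=m$. We work on $M$, where $\Gamma=f^1$, and omit the first components of $x$, $f$ and $\psi$. The omitted component of $\psi$ is absorbed into $\mu$.

*Step 1: the open set.* By the dimension assumption, the state coordinates can include $b_0,\dots,b_3\in\mathbb R$, vectors $a_0,a_1,h\in\mathbb R^m$, and a symmetric $m\times m$ matrix $Q$. Consider the model

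$$\begin{gathered}\Gamma=\sum_j(u^j)^3+t^2u^1+b_0+\langle a_0,u\rangle+\langle Qu,u\rangle,\\ \dot b_0=b_1+\langle h,u\rangle,\qquad\dot b_1=b_2,\qquad\dot b_2=b_3,\qquad\dot a_0=a_1,\end{gathered} \tag{16}$$

with all other velocities zero. Let $D=\partial_t+f|_{u=0}\cdot\partial_x$. At $t=0$, $u=0$, the quantities

$$\Gamma,\quad D\Gamma,\quad D^2\Gamma,\quad D^3\Gamma,\quad\Gamma_u,\quad D\Gamma_u,\quad\Gamma_xf_u,\quad\Gamma_{uu} \tag{17}$$

equal $b_0,b_1,b_2,b_3,a_0,a_1,h,2Q$. By the implicit function theorem, each system near (16) has a point $x_0$ near $0$ at which all of (17) vanish. Fix such a system.

*Step 2: an admissible process.* We work on $[0,t_*]$ with $t_*$ small. In this step, $\varepsilon$ denotes numbers that become arbitrarily small as $t_*$ and the neighborhood of (16) shrink.

Let $\bar x$ be the trajectory starting at $x_0$ with $u=0$. In the model, $D^4\Gamma=0$, $D^2\Gamma_u=2e_1$, $D\Gamma_{uu}=0$ and $Df_u=0$ at $u=0$, and $f_u=0$ at $x=0$. Taylor's formula therefore gives $|\Gamma|\le\varepsilon t^4$ along $\bar x$. For $|x-\bar x(t)|\le ct^3$ and $u\in U$, it gives

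$$\bigl|\Gamma_u-t^2e_1-3\bigl((u^1)^2,\dots,(u^m)^2\bigr)\bigr|\le\varepsilon(t^2+|u|^2). \tag{18}$$

If in addition $|u|\le t^2$, then $|f_u|\le\varepsilon$ and $|g_0f_u|\le\varepsilon t$, where $g_0$ is the value of $\Gamma_x$ at $x=x_0$, $t=0$, $u=0$.

Consider continuous scalar functions $\omega$ with $\|\omega\|=\sup|\omega(t)|/t^2\le1$. Let $x_\omega$ be the trajectory starting at $x_0$ with control $\omega e_1$. The bounds on $f_u$ give

$$|x_\omega-x_{\omega'}|\le\varepsilon t^3\|\omega-\omega'\|,\qquad |g_0(x_\omega-x_{\omega'})|\le\varepsilon t^4\|\omega-\omega'\|.$$

Also $|\Gamma_x-g_0|\le ct$ in this region. Together with (18), these estimates show that

$$\omega\mapsto\omega-t^{-2}\Gamma(x_\omega,t,\omega e_1)$$

is a contraction of the unit ball into itself. Its fixed point defines a process $x^*=x_\omega$, $u^*=\omega e_1$ with $\Gamma=0$.

For $t>0$, the implicit function theorem gives $\dot\omega=-(\Gamma_t+\Gamma_xf)/\Gamma_{u^1}$. The numerator is $O(t^3)$ along $\bar x$, and its $u$-derivative $D\Gamma_u+\Gamma_xf_u$ vanishes at the initial point. So the numerator is $O(t^3)$ along $(x^*,u^*)$ as well. Hence $\dot\omega=O(t)$ and $u^*\in C^1$.

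Along this process, put $A=f_x$, $B=f_u$, $g=\Gamma_x$, $a=\Gamma_u$. These functions are $C^1$, and

$$gB=O(t),\qquad a=O(t^2),\qquad\dot a=O(t),\qquad\Gamma_{uu}=O(t). \tag{19}$$

*Step 3: the cost.* Let $\chi(t)=\sin(\ln t)/\ln t$, and choose $t_*$ with $\chi(t_*)=0$. As $t\to0$, the functions $\chi$, $t\dot\chi$ and $t^2\ddot\chi$ tend to zero, but $\dot\chi\notin L_1$. Define $\pi\in C^1$ by

$$\dot\pi=-\pi A-\chi(\dot g+gA),\qquad\pi(t_*)=0,$$

and set $\psi^\circ=\pi+\chi g$ and $\alpha=\psi^\circ B-\dot\chi a$. Then

$$\dot\psi^\circ=-\psi^\circ A+\dot\chi g,\qquad\psi^\circ(t_*)=0. \tag{20}$$

By (19), $\alpha\in C^1[0,t_*]$. Extend $\alpha$ and $u^*$ to $C^1$ functions on $\mathbb R$ and put

$$f_0=\alpha(t)(u-u^*(t))+K|u-u^*(t)|^2.$$

The terminal constraints are $t_1=0$, $t_2=t_*$, and $x(0)=x_0+\beta e$ with $|\beta|\le\beta_0$. Here $e$ is the unit vector of the $b_0$-axis, so $g(0)e\ne0$. The right endpoint is free in $M$.

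We claim that $(x^*,u^*)$ is optimal if $\beta_0$ is small and $K$ is large. Take any admissible process and put

$$v=u-u^*,\qquad\xi=x-x^*,\qquad b=g\xi,\qquad\varrho=\|v\|_{L_2},\qquad\tau=\varrho^{2/3}.$$

It suffices to prove $|\int\alpha v\,dt|\le c\varrho^2$. By the Cauchy–Schwarz inequality, we may assume that $\varrho>0$ is small. The constants below do not depend on $\beta_0$ or $K$.

We have $|\xi(t)|\le c(|\beta|+\int_0^t|v|)$ and $\dot\xi=A\xi+Bv+R$, where $|R|\le c(|\xi|^2+|v|^2)$. Thus $\dot b=(\dot g+gA)\xi+gBv+gR$, and (19) gives

$$\int_0^t|\dot b|\le c\,(t|\beta|+t^{3/2}\varrho+\varrho^2). \tag{21}$$

Expanding the constraint $\Gamma=0$ gives

$$|b+av|\le c\,(|\xi|^2+|\xi||v|+t|v|^2+|v|^3)\qquad\text{a.e.} \tag{22}$$

Since $\varrho^2=\tau^3$, there is a point $t\in(0,\tau)$ at which (22) holds and $|v(t)|\le\tau$. Using (21) and (22) at this point, we obtain

$$|\beta\, g(0)e|=|b(0)|\le c\,(\tau^3+\beta^2+\tau|\beta|).$$

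Hence $|\beta|\le c\varrho^2$. By (21) again, $|b(t)|\le ct^3$ for $t\ge\tau$.

For a.a. $t\ge\tau$ it follows that

$$|b+av|\le c\,(t|v|^2+|\xi|^2/t).$$

Indeed, if $|v|\le t$, this is a consequence of (22). If $|v|>t$, then $|b+av|\le c(t^3+t^2|v|)\le ct|v|^2$. Since $|\dot\chi|\le c/t$, Hardy's inequality now gives

$$\int_\tau^{t_*}|\dot\chi|\,|b+av|\,dt\le c\varrho^2. \tag{23}$$

The definitions of $\pi$ and $\alpha$ yield the identity

$$\alpha v=(\pi\xi)^{\textstyle\cdot}-\psi^\circ R+(\chi\dot b-\dot\chi av).$$

The first two terms have integrals $O(\varrho^2)$. The integral of the last term over $[0,\tau]$ is $O(\varrho^2)$ by (19) and (21). Its integral over $[\tau,t_*]$ equals

$$-\chi(\tau)b(\tau)-\int_\tau^{t_*}\dot\chi\,(b+av)\,dt,$$

which is $O(\varrho^2)$ by (23). This proves optimality.

*Step 4: absence of multipliers.* Summing the components in (18) shows that $\Gamma_u\ne0$ along $x^*$ unless $(t,u)=(0,0)$. On the unit sphere, zero is a regular value of $\sum(u^j)^3$, and hence of the nearby functions $\Gamma(x^*(t),t,\cdot)$. Thus $\eta$ is concentrated at $t=0$, $u=0$, even for the enlarged cone.

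On $(0,t_*]$, the $x$-components of any multipliers therefore satisfy

$$\dot\psi=-\psi A+\mu g,\qquad\psi B-\mu a=\lambda^0\alpha,\qquad\psi(t_*)=0.$$

Since $a\ne0$ there, elimination of $\mu$ leaves a linear differential equation with continuous coefficients. By (20) and uniqueness, $\psi=\lambda^0\psi^\circ$ and $\mu=\lambda^0\dot\chi$. As $\mu\in L_1$, we conclude that $\lambda^0=0$.

Using (6) for the time component, we get $\psi=0$ on $(0,t_*]$. Then (4) shows that $\psi(0)$ is a multiple of $\Gamma_y(0)$, while (5) gives $\psi(0)e=0$. Hence $\psi(0)=0$, and (3) fails.

*Step 5: the case $k>1$.* Write $u=(u',u'')\in\mathbb R^r\times\mathbb R^{k-1}$. Use the model (16) for $u'$, and let the remaining components of $\Gamma$ equal $u''$.

For a nearby system, these $k-1$ equations are equivalent, on the relevant compact set, to $u''=\kappa(y,u')$ with $\kappa$ smooth and small together with finitely many derivatives. Substitution gives a system near (16) with one constraint. The process and the cost constructed for it give an optimal process of the original problem.

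Zero is still a regular value of $\Gamma$ on the sphere. At interior points, the chain rule and the equations $\bar H_{u''}=0$ and $\nu\Gamma_{u''}=0$ turn any multipliers into solutions of the equations of Step 4. So they are trivial. The theorem is proved.

For $k=1$, the maximum principle thus holds generically when $n\le1+m(m-1)/2$ and fails on an open set of systems when $n\ge(m+2)(m+5)/2$. The dimensions between these bounds remain open. I also do not know whether the cost in Theorem 3 can be taken infinitely smooth in $t$.

## 5. APPENDIX

The first lemma identifies the directions in which penalty multipliers can become large.

**Lemma 1.** *Let $y_i\to y$ in $M$ and $u_i\to u\in U(y)$. Suppose that $u_i$ maximizes $\varphi_i(\cdot)-P_i(\Gamma(y_i,\cdot))$ over $U$, where $P_i\in C^2(\mathbb R^k)$ and $\varphi_i\to0$ in $C^2$ near $U$. If $\nu_i=P_i'(\Gamma(y_i,u_i))\to\nu$, then $\nu\in\Lambda(y,u)$.*

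**Proof.** We have $\varphi_i'(u_i)-\nu_i\Gamma_u(y_i,u_i)\in N_U(u_i)$. In the limit, $-\nu\Gamma_u(y,u)\in N_U(u)$.

Suppose that a slide $(V,\Phi)$ excludes $\nu$. By compactness of the unit sphere, there is an $A>0$ such that the function $\ell=-\nu\gamma+A|\gamma|^2$ has a positive definite Hessian at $0$, and hence on a small closed ball $B\subset V$ centered at $0$. Put

$$\gamma_i(\xi)=\Gamma(y_i,\Phi(u_i,\xi))-\Gamma(y_i,u_i),\qquad a_i(\xi)=\varphi_i(\Phi(u_i,\xi))-\varphi_i(u_i),$$

$$\ell_i=a_i-\nu_i\gamma_i+A|\gamma_i|^2.$$

Then $\gamma_i$ maps $B$ into $V$, and $\gamma_i\to\gamma$, $\ell_i\to\ell$ in $C^2(B)$.

The function $a_i-P_i(\Gamma(y_i,u_i)+\gamma_i)$ attains its maximum over $B$ at $0$. Therefore $\ell_i'(0)=0$, and so $\ell'(0)=0$. By strict convexity, $\ell$ and $\ell_i$ are positive on $B\setminus\{0\}$ for large $i$. In particular, $\gamma\ne0$ on $\partial B$.

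Let $\nu_V\ne0$ be the projection of $\nu$ onto $V$. The mapping $\gamma$ omits the values $s\nu_V$ with $0<s<1/A$, since they would make $\ell$ negative. Hence its Brouwer degree $\deg(\gamma,B,0)$ is zero, and $\deg(\gamma_i,B,0)=0$ for large $i$.

On the other hand, if $\gamma_i(\xi)=0$ with $\xi\ne0$, then $a_i(\xi)=\ell_i(\xi)>0$, contrary to maximality. If $\gamma_i'(0)\xi=0$ with $\xi\ne0$, then the second derivative of the maximized function in the direction $\xi$ equals $\ell_i''(0)[\xi,\xi]>0$, which is also impossible. So $0$ is the only zero of $\gamma_i$, and it is nondegenerate. Thus $\deg(\gamma_i,B,0)=\pm1$, a contradiction. The lemma is proved.

Lemma 1 requires perturbations that are small in $C^2$. Ekeland's principle, used in [1], does not provide them. We use instead the following form of the Borwein–Preiss principle, obtained from [14, Theorem 2.5.2] with the squared distance as gauge.

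*Let $\Theta$ be lower semicontinuous and bounded below on a closed bounded subset $Z$ of a Hilbert space, and let $\Theta(\bar z)\le\inf\Theta+\delta^3$. Then there are $\hat z\in Z$ and $\hat w\in\overline{\operatorname{conv}}\,Z$ such that $\|\hat z-\bar z\|\le2\delta$, $\Theta(\hat z)\le\Theta(\bar z)$, and $\hat z$ minimizes $\Theta+\delta\|\cdot-\hat w\|^2$ on $Z$.*

**Lemma 2.** *For system* (8) *and every sufficiently small $\delta>0$, there exist $z\in Z$ with $\|z-\bar z\|\le3\delta$ and $\lambda^0,\psi,P,\delta',w$ with the properties listed in Step* 2 *of the proof of Theorem* 1, *including* (9)–(12). *The constants in $O(\delta)$ do not depend on $i$.*

**Proof.** Put $J_\delta=J-J(\bar z)+\delta^3$ and

$$\Theta(z)=\max\bigl\{J_\delta(z),\ |y(L)-y_2|,\ \|\sigma\Gamma(y,u)\|_{L_\infty}\bigr\}.$$

This functional is lower semicontinuous on $Z$. It is positive by optimality, and $\Theta(\bar z)=\delta^3$. Take $\hat z,\hat w$ from the variational principle, and put

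$$\hat\rho=\Theta(\hat z)\in(0,\delta^3],\qquad c_0=\hat\rho+\delta\|\hat z-\hat w\|^2.$$

Let $\phi(a)=K\max(a,0)^3$. For $z\in Z$ with $\|z-\hat z\|\le\delta$ and $\rho\in[\hat\rho/2,2\hat\rho]$, define

$$\begin{aligned}\Psi_K(z,\rho)={}&\rho+\delta\|z-\hat w\|^2+\delta\|z-\hat z\|^2\\&+\phi(J_\delta(z)-\rho)+\phi(|y(L)-y_2|-\rho)+\int_S\phi(|\sigma\Gamma|-\rho)\,ds.\end{aligned}$$

Then $\Psi_K(\hat z,\hat\rho)=c_0$. Apply the variational principle to $\Psi_K$, with $1/K$ in place of $\delta$, starting from a $K^{-3}$-minimizer. We obtain a point $(z_K,\rho_K)$ with $\Psi_K(z_K,\rho_K)\le c_0+K^{-3}$ that minimizes $\Psi_K$ plus a squared distance with coefficient $1/K$.

We show that $(z_K,\rho_K)\to(\hat z,\hat\rho)$ as $K\to\infty$. For $z_K$, the set where $|\sigma\Gamma|>\rho_K+K^{-1/6}$ has measure $O(K^{-1/2})$. Put $\sigma=0$ on this set. The resulting element $z_K'$ belongs to $Z$ for large $K$, and

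$$\|z_K'-z_K\|\to0,\qquad\Theta(z_K')\le\rho_K+o(1).$$

Consequently,

$$c_0\le\Theta(z_K')+\delta\|z_K'-\hat w\|^2\le\rho_K+\delta\|z_K-\hat w\|^2+o(1)\le c_0-\delta\|z_K-\hat z\|^2+o(1).$$

This gives $z_K\to\hat z$, and then $\rho_K\to\hat\rho$.

Fix a large $K>1/\delta$ and omit the index $K$. The restrictions on $\rho$ and on the distances to $\hat z$ and $\bar z$ are inactive. Up to a constant, the three quadratic terms in $z$ sum to $\delta'\|z-w'\|^2$, where $\delta'\le3\delta$ and $w'\in\overline{\operatorname{conv}}\,Z$. Let $w$ be the control component of $w'$. It takes values in $\operatorname{conv}\Omega$.

Thus $(z,\rho)$ is a local minimizer of a problem that is smooth in the state and has neither a state constraint nor a constraint on $y(L)$. Put

$$\lambda^0=\phi'(J_\delta(z)-\rho),\qquad P(\gamma)=\phi(|\gamma|-\rho),\qquad \psi(L)=-P_0'(y(L)-y_2),$$

where $P_0(\cdot)=\phi(|\cdot|-\rho)$ on $\mathbb R^{n+1}$. Since $\rho>0$, the functions $P$ and $P_0$ are $C^2$ and vanish near zero. The vector $\psi(L)$ is a multiple of $y(L)-y_2$.

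Define $\psi$ by (9). Needle variations, which are small in $L_2$, give (10), as in the classical maximum principle with a free right endpoint. Variation of $p$ in $C$ gives (11). Differentiation in $\rho$ gives the first relation in (12).

By (9) and that relation, $\psi$ is bounded independently of $K$. Comparison with $\sigma=0$ in (10) then gives $P(\sigma\Gamma)\le c$. Hence

$$|\sigma\Gamma|\le2\delta^3+(c/K)^{1/3}\le\delta$$

for large $K$. The lemma is proved.

## REFERENCES

1. Arutyunov, A.V. and Karamzin, D.Yu., Maximum Principle in an Optimal Control Problem with Equality State Constraints, *Differ. Equations*, 2015, vol. 51, no. 1, pp. 33–46.
2. Arutyunov, A.V., Second-Order Conditions in Extremal Problems. The Abnormal Points, *Trans. Amer. Math. Soc.*, 1998, vol. 350, no. 11.
3. Dmitruk, A.V., Variations of $v$-Change of Time in an Optimal Control Problem with State and Mixed Constraints, *Izv. Math.*, 2023, vol. 87, no. 4, pp. 726–767.
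4. Fonseca, I. and Leoni, G., *Modern Methods in the Calculus of Variations: $L^p$ Spaces*, New York: Springer, 2007.
5. Milyutin, A.A., *The Maximum Principle in the General Optimal Control Problem* (in Russian), Moscow: Fizmatlit, 2001.
6. Dmitruk, A.V. and Osmolovskii, N.P., Local Minimum Principle for an Optimal Control Problem with a Nonregular Mixed Constraint, arXiv:2202.01707.
7. Becerril, J.A. and Cortez, K.L., Nondegeneracy Conditions for Control Problems with Nonregular Mixed Constraints, arXiv:2608.13834.
8. Clarke, F. and de Pinho, M.R., Optimal Control Problems with Mixed Constraints, *SIAM J. Control Optim.*, 2010, vol. 48, pp. 4500–4524.
9. Li, A. and Ye, J.J., Necessary Optimality Conditions for Optimal Control Problems with Nonsmooth Mixed State and Control Constraints, arXiv:1512.00953.
10. Arutyunov, A.V., Karamzin, D.Yu., and Pereira, F.L., Maximum Principle in Problems with Mixed Constraints under Weak Assumptions of Regularity, *Optimization*, 2010, vol. 59, pp. 1067–1083.
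11. Becerril, J.A. and de Pinho, M.R., Optimal Control with Nonregular Mixed Constraints: An Optimization Approach, *SIAM J. Control Optim.*, 2021, vol. 59.
12. Moreira, R.B. and de Oliveira, V.A., A New Constraint Qualification for Mixed Constrained Optimal Control, arXiv:2605.16021.
13. Hirsch, M.W., *Differential Topology*, New York: Springer, 1976.
14. Borwein, J.M. and Zhu, Q.J., *Techniques of Variational Analysis*, New York: Springer, 2005.
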